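# How Far Unified Acceleration Can Be Improved: Hyperbolic Lower Bounds in the Mirror Descent Setup

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified accelerated methods of Kim and Yang (2023) cover convex and uniformly convex objectives with one guarantee, expressed through a hyperbolic sine. For Euclidean norms this guarantee is known to be improvable. We show that much less improvement is possible in the mirror descent setup, where the worst case ranges over all finite-dimensional norms and distance-generating functions.

For the exact proximal oracle of any order $p\ge2$, the unified guarantee is exactly the minimax error in the continuous-time scaling limit, including its constant and its dependence on the uniform convexity parameter. For the gradient oracle, no method is more than $1.4$ times faster than the mirror version of the unified accelerated gradient method, once the number of queries and the condition number are large. Hence neither the factor $\sqrt2$ of the optimized gradient method nor the factor $2$ of the triple momentum method extends to general norms. Both lower bounds hold for randomized methods. They use specially constructed non-Euclidean geometries whose dimension grows with the number of queries.

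## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x)$$

in the mirror descent setup. The space carries a norm $\|\cdot\|$ and a differentiable convex function $h$ whose Bregman divergence satisfies $D_h(y,x)\ge\frac1p\|y-x\|^p$. The function $f-\mu h$ is convex for a known $\mu\ge0$, and a minimizer $x^*$ satisfies $D_h(x^*,x_0)\le D$.

**Unified acceleration.** Kim and Yang (2023) constructed flows and algorithms whose guarantees depend continuously on $\mu$. Their flow of order $p$, with parameter $C$, satisfies

$$f(X(t))-f(x^*)\le\frac{\mu D}{\sinh_p^p\big((C\mu)^{1/p}t\big)},\tag{1}$$

where $\sinh_p$ is their higher-order hyperbolic sine. For $p=2$ and $L$-smooth $f$, the corresponding algorithm reaches the error

$$\frac{\mu D}{\sinh^2\big(\tfrac\rho2N\sqrt{\mu/L}\big)}\tag{2}$$

after $N$ gradient evaluations, with speed $\rho=1-O(\sqrt{\mu/L})$. At $\mu=0$, all such expressions are understood as limits.

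**Euclidean speedups.** For the Euclidean norm, the optimized gradient method (OGM; Kim and Fessler, 2016) attains $\rho=\sqrt2$ when $\mu=0$. The triple momentum method (Van Scoy et al., 2018) and ITEM (Taylor and Drori, 2023) attain the linear rate corresponding to $\rho=2$. So in Euclidean space the hyperbolic formula has neither the optimal constant nor the optimal shape. The unified analysis, however, needs no inner product. This raises a question:

*Is the hyperbolic rate a limitation of the unified analysis, or of the problem class?*

### 1.1. Contributions

- **Exact optimality for proximal oracles.** For every $p\ge2$, $\mu\ge0$ and $t>0$, we determine the minimax error of $N$ proximal steps of size $(t/N)^p$, in the worst case over geometries. As $N\to\infty$, it converges to the right-hand side of (1) with $C=1/(p(p-1)^{p-1})$ (Theorem 4.1 and Corollary 4.2).
- **A speed limit for gradient oracles.** For large $N$ and small $\mu/L$, including $\mu=0$, there is a geometry in which (2) with $\rho=1.4$ is a lower bound (Theorem 5.1).
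- **The geometries.** We construct uniformly convex functions whose gradient at every candidate minimizer is about $p$ times smaller than that of $\frac1p\|x\|_p^p$ (Theorem 3.2). A separate two-level construction (Lemma 3.1) brings the speed limit below $\sqrt2$.

Kim and Yang do not distinguish the norm from its dual in their non-Euclidean section. We allow an arbitrary norm and check that their proof carries over. This freedom is essential: neither lower bound holds as stated if the norm must be Euclidean.

### 1.2. Related Work

Exact Euclidean lower bounds for gradient oracles are due to Drori (2017; 2026) and Drori and Taylor (2022). To our knowledge, they were also the strongest known bounds for the mirror descent setup. They leave room for $\rho=\sqrt2$ in the convex case and $\rho=2$ in the linear rate. Park et al. (2023) extended the factor $\sqrt2$ to linear coupling with quadratic norms.

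Jang et al. (2023) found the exact complexity of the Euclidean proximal oracle for $p=2$ and $\mu=0$. High-order proximal oracles were studied by Nesterov (2023). Adil et al. (2024) and Contreras et al. (2024) obtained nearly optimal orders of growth for non-Euclidean high-order oracles. Bai (2026) did so for derivative oracles when the orders of smoothness and uniform convexity match. These high-order lower bounds do not identify leading constants. Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) treat relative smoothness, a weaker assumption under which acceleration fails altogether.

Our proofs borrow several techniques:

- maxima of affine functions, from Nemirovski and Yudin (1983);
- smoothing by infimal convolution, from Guzmán and Nemirovski (2015);
- random hiding of directions, from Woodworth and Srebro (2016).

The chain in Appendix C is in the spirit of Drori and Taylor (2022). Distance-generating functions on trees appear in Hoda et al. (2010), and Dragomir et al. (2022) also design $h$ together with the hard instance.

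## 2. Preliminaries

Throughout, $p\ge2$, $p'=p/(p-1)$ and $C=1/(p(p-1)^{p-1})$.

### 2.1. The Hyperbolic Profile

Following Kim and Yang, $\sinh_p$ solves $\sinh_p'=\cosh_p:=(1+\sinh_p^p)^{1/p}$ with $\sinh_p(0)=0$. Also $\tanh_p=\sinh_p/\cosh_p$ and $\coth_p=1/\tanh_p$. For a stepsize $s>0$, put

$$\delta=(C\mu s)^{1/p},\qquad A(t)=\mu^{-1}\sinh_p^p(\delta t),$$

with $A(t)=Cst^p$ when $\mu=0$. Then

$$\dot A=s^{1/p}(p'A)^{1/p'}(1+\mu A)^{1/p},\qquad 0\le\tfrac{d}{dt}\log(1+\mu A)\le p\delta.\tag{3}$$

### 2.2. Geometries and Oracles

A possibly extended-valued function $\phi$ is *$c$-uniformly convex* for a seminorm $\|\cdot\|$ if, for all $x,y$ and $\lambda\in(0,1)$,

$$\phi((1-\lambda)x+\lambda y)\le(1-\lambda)\phi(x)+\lambda\phi(y)-\tfrac cp\big(\lambda(1-\lambda)^p+(1-\lambda)\lambda^p\big)\|x-y\|^p.$$

This property is preserved by pointwise maxima. For differentiable $\phi$ it is equivalent to $D_\phi(y,x)\ge\frac cp\|y-x\|^p$. To see this, divide by $\lambda\to0$ in one direction, and linearize at $(1-\lambda)x+\lambda y$ in the other. The function $\frac1p\|x\|_p^p$ is $2^{2-p}$-uniformly convex for $\|\cdot\|_p$ (Nesterov, 2008, Lemma 4, applied coordinatewise).

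A *geometry of order $p$* is a norm on some $\mathbb R^d$ together with a differentiable, 1-uniformly convex $h:\mathbb R^d\to\mathbb R$. We take $x_0=0$. A function $f:\mathbb R^d\to\mathbb R$ is *admissible* if $f-\mu h$ is convex and $f$ has a minimizer $x^*$ with $D_h(x^*,0)\le D$. We consider two oracles.

- The **proximal oracle** answers a query $y$ with a minimizer $x$ of $f+\frac1{ps}\|\cdot-y\|^p$, the value $f(x)$, and a subgradient $\zeta\in\partial f(x)$ certifying optimality. Thus $\langle\zeta,y-x\rangle=s^{1/(p-1)}\|\zeta\|_*^{p'}$. This is inequality (14) of Kim and Yang with constant $1$, and $C$ is their corresponding parameter.
- The **gradient oracle** returns $f(y)$ and $\nabla f(y)$. Here $p=2$, and $f$ must be $L$-smooth: $D_f(y,x)\le\frac L2\|y-x\|^2$.

A method knows the geometry and all parameters. It makes $N$ adaptive queries anywhere in $\mathbb R^d$ and outputs a point $\hat x$. Its *error* is $f(\hat x)-f(x^*)$.

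### 2.3. The Unified Method

Let $A_k=A(e^{-\delta}k)$ and $z_0=x_0$. The unified method iterates

$$
\begin{aligned}
y_k&=x_k+\tfrac{A_{k+1}-A_k}{A_{k+1}}(z_k-x_k),\\
z_{k+1}&=\arg\min_z\Big\{\tfrac{A_{k+1}-A_k}{1+\mu A_k}\big(\langle\zeta_k,z\rangle+\mu D_h(z,v_k)\big)+D_h(z,z_k)\Big\}.
\end{aligned}
$$

With the proximal oracle, $x_{k+1}=v_k$ and $\zeta_k$ form the answer at $y_k$. With the gradient oracle, we set $s=1/(2L)$, $v_k=y_k$ and $\zeta_k=\nabla f(y_k)$, and $x_{k+1}$ minimizes $\langle\zeta_k,x\rangle+\frac L2\|x-y_k\|^2$.

**Proposition 2.1** (after Kim and Yang)**.** *In every geometry and for either oracle, $f(x_N)-f(x^*)\le D/A(e^{-\delta}N)$ for every admissible $f$.*

For the gradient oracle this is (2) with $\rho=e^{-\sqrt{\mu/L}/2}$. Appendix A contains the proof.

## 3. Tree Geometries

### 3.1. Cells

A *cell* of weight $q\in\{1,2\}$ consists of three objects:

- a space $\mathbb R^m$ with a norm $|\cdot|\le2\|\cdot\|_p$;
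- a closed function $\chi:\mathbb R^m\to[0,\infty]$ with $\chi(0)=0$ that is 1-uniformly convex for $|\cdot|$;
- a set of *targets*, which are 0/1 vectors of equal norm, each with $q$ ones, at which $\chi\le q/p$.

We use two cells. The **simple cell** has $m=q=1$, the absolute value as its norm, and the target $1$. Here $\chi(t)=t^p/p$ for $t\ge0$, and $\chi(t)=\infty$ otherwise. Uniform convexity follows from $|a^{p-1}-b^{p-1}|\ge|a-b|^{p-1}$ for $a,b\ge0$.

The **paired cell** has $p=q=2$, coordinates $(a,b_1,\dots,b_M)$ and targets $(1,\mathbf e_j)$ for $j\in[M]$. With $K=\frac17\begin{pmatrix}8&1\\1&7\end{pmatrix}$, its norm is

$$|(a,b)|^2=\tfrac{40}{39}\max_j\,(a,b_j)K^{-1}(a,b_j)^{\mathsf T}=\tfrac{40}{39}\max_j\Big\{\tfrac78a^2+\tfrac{56}{55}\big(b_j-\tfrac a8\big)^2\Big\}.\tag{4}$$

**Lemma 3.1.** *For every $M$, there is a function $\chi$ that makes these data a cell.*

The proof is given in Appendix B.1.

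### 3.2. Proposed Geometry

Fix positive integers $M,\ell,J$ and a multiple $n_0$ of $q\ell$, and let $n=n_0+Jq\ell$. Group the levels $1,\dots,n$ into *stages* of $q$ consecutive levels. Group the stages into *blocks* of $\ell$ consecutive stages. A *branch* is a sequence of labels $\mathbf i\in[M]^n$ with $i_k=1$ for $k>n_0$.

Our space $\mathbb R^d$ is a product of copies of one cell. There is one copy for each triple consisting of a stage, a label in $[M]$, and a possible sequence of labels in all earlier blocks.

At each stage, a branch selects the copy indexed by its first label in that stage and its labels in earlier blocks. It also selects a target in that copy. For the paired cell, its second label chooses the target. Let $\nu_1,\dots,\nu_n$ be the coordinates at which the selected targets equal one, listing $a$ before $b_j$ within a stage. Write $x_{\mathbf i}=(x_{\nu_1},\dots,x_{\nu_n})$. Two branches that differ in some block use disjoint copies in all later blocks.

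Let $\xi_1,\dots,\xi_n>0$ be constant on stages. We call these scales *slowly varying* if $\xi_k^p\le2\xi_l^p$ whenever $|k-l|\le(J+1)q\ell$. The candidate minimizers are $u_{\mathbf i}=\sum_k\xi_k\mathbf e_{\nu_k}$.

Let $v_c$ be the component of $v$ in the copy $c$. For $r>p$ and $\eta\in(0,1)$, define

$$|v|_r=\Big(\sum_c|v_c|^r\Big)^{1/r},\qquad\|v\|^p=|v|_r^p+\eta\|v\|_p^p.\tag{5}$$

**Theorem 3.2.** *For $p\ge2$ and $\epsilon\in(0,1)$, there are constants $\eta,J,H$ and $0<\gamma\le(1+\epsilon)/p$ with the following property. For every $r>p$ there is an $\ell$ such that, for either cell, any $M,n_0$ and any slowly varying scales, the norm (5) and some $h\ge h(0)=0$ form a geometry of order $p$ with*

$$\nabla h(u_{\mathbf i})=\gamma u_{\mathbf i}^{p-1}\quad\text{for every branch }\mathbf i,\qquad\|\nabla h(x)\|_{p'}\le H\|x\|_p^{p-1}.\tag{6}$$

*The power is taken coordinatewise. If $p=2$, then also $D_h(y,x)\le\frac H2\|y-x\|_2^2$.*

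The proof is given in Appendix B.2.

The function $\frac1p\|x\|_p^p$ has $\gamma=1$. Our $h$ achieves $\gamma\approx1/p$ by being almost linear along each segment $[0,u_{\mathbf i}]$. Such flatness is compatible with uniform convexity because the norm (5) is small on spread-out vectors. Heuristically, this makes negligible the Bregman term that the unified Lyapunov analysis discards.

## 4. Exact Optimality for Proximal Oracles

### 4.1. Lower Bound

**Theorem 4.1.** *Let $p\ge2$, $\epsilon\in(0,1)$ and $\bar t>0$. There is an $N_0$ such that the following holds whenever $N\ge N_0$, $\mu\ge0$, $s,D>0$ and $\delta N\le\bar t$. There is a geometry of order $p$ in which every randomized method with $N$ proximal queries has, on some admissible $f$ and with probability at least $1-\epsilon$, error at least*

$$\frac{D}{A((1+\epsilon)N)}=\frac{\mu D}{\sinh_p^p\big((1+\epsilon)(C\mu s)^{1/p}N\big)}.$$

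The proof is given in Appendix D. The hyperbolic functions appear in the hard instance itself: the nonzero coordinates of its minimizer sample a multiple of $1/\cosh_p$.

**Corollary 4.2.** *Let $\mathcal R_N(s)$ be the minimax error of deterministic methods with $N$ proximal queries, with the supremum taken over geometries of order $p$. For fixed $t,D>0$ and $\mu\ge0$,*

$$\lim_{N\to\infty}\mathcal R_N\big((t/N)^p\big)=\frac{\mu D}{\sinh_p^p\big((C\mu)^{1/p}t\big)}.$$

*Proof.* Here $\delta N=(C\mu)^{1/p}t$ is fixed and $\delta\to0$. Combine Proposition 2.1 with Theorem 4.1 and let $\epsilon\to0$. ∎

### 4.2. Limit Cases

For $\mu=0$, the minimax error is asymptotic to $p(p-1)^{p-1}D/(sN^p)$.

For $\mu>0$, recall that $e^{-t}\sinh_p(t)$ has a positive limit (Kim and Yang, 2023, Proposition B.1). Consider a guarantee $O\big(\mu De^{-aN(\mu s)^{1/p}}\big)$ for $N(\mu s)^{1/p}\ge1$, with a constant independent of $\mu s$ and of the geometry. Corollary 4.2 forces $a\le pC^{1/p}$, which is the exponent of the unified flow.

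## 5. A Speed Limit for Gradient Oracles

### 5.1. Lower Bound

For the gradient oracle, no upper bound on the horizon is needed.

**Theorem 5.1.** *There are absolute constants $N_0$ and $\kappa_0$ such that the following holds whenever $N\ge N_0$, $L,D>0$ and $0\le\mu\le L/\kappa_0$. There is a geometry of order $2$ in which every randomized method with $N$ gradient queries has, on some admissible $L$-smooth $f$ and with probability at least $0.99$, error at least*

$$\frac{\mu D}{\sinh^2\big(0.7\,N\sqrt{\mu/L}\big)}.$$

The proof is given in Appendix E.

### 5.2. Limit Cases

For $\mu=0$, the lower bound exceeds $2.04\,LD/N^2$, whereas OGM guarantees $(2+o(1))LD/N^2$ in Euclidean space. Thus no mirror method retains the constant of OGM in all geometries.

For $\mu>0$, the bound is at least $4\mu De^{-1.4N\sqrt{\mu/L}}$ for all $N\ge N_0$. This rules out the triple momentum rate $(1-\sqrt{\mu/L})^{2N}$ as a geometry-independent guarantee, even with a prefactor that depends on $L/\mu$.

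## 6. Concluding Remarks

In the worst case over geometries, the rate of the unified flow is exactly the limiting minimax error of proximal methods. For gradient methods, our result is not exact: it places the best universal asymptotic speed in $[1,1.4]$, and we have not optimized the paired cell. We prove no lower bound for derivative oracles with $p\ge3$, or for standard geometries such as entropy on the simplex.

## A. Proof of Proposition 2.1

Let $\Delta=A_{k+1}-A_k$ and

$$\mathcal E_k=A_k\big(f(x_k)-f(x^*)\big)+(1+\mu A_k)D_h(x^*,z_k).$$

Convexity of $f$ and of $f-\mu h$, with the definition of $y_k$, gives

$$A_{k+1}f(v_k)-A_kf(x_k)-\Delta f(x^*)\le A_{k+1}\langle\zeta_k,v_k-y_k\rangle+\Delta\langle\zeta_k,z_k-x^*\rangle-\mu\Delta D_h(x^*,v_k).$$

Optimality of $z_{k+1}$ gives

$$\Delta\langle\zeta_k,z_{k+1}-x^*\rangle+(1+\mu A_{k+1})D_h(x^*,z_{k+1})\le\mu\Delta D_h(x^*,v_k)+(1+\mu A_k)\big(D_h(x^*,z_k)-D_h(z_{k+1},z_k)\big).$$

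Both oracles satisfy $f(x_{k+1})-f(v_k)+\langle\zeta_k,v_k-y_k\rangle\le-s^{1/(p-1)}\|\zeta_k\|_*^{p'}$. Combining these three inequalities with uniform convexity and Young's inequality, we obtain

$$\mathcal E_{k+1}-\mathcal E_k\le\Big(\frac{\Delta^{p'}}{p'(1+\mu A_k)^{1/(p-1)}}-s^{1/(p-1)}A_{k+1}\Big)\|\zeta_k\|_*^{p'}.$$

By (3),

$$\Delta\le e^{-\delta}s^{1/p}(p'A_{k+1})^{1/p'}(1+\mu A_{k+1})^{1/p}\le s^{1/p}(p'A_{k+1})^{1/p'}(1+\mu A_k)^{1/p}.$$

Hence $\mathcal E_N\le\mathcal E_0\le D$. ∎

## B. Tree Geometries

### B.1. Proof of Lemma 3.1

Since $K\succeq\frac67I$, we have $|\cdot|\le2\|\cdot\|_2$. The targets have equal norm by symmetry.

Define $\omega$ and $\varphi$ by $\omega(0)=\varphi(0)=\varphi'(0)=0$ and

$$\omega'(b)=\frac{12b}{1+12b},\qquad\varphi''(a)=\frac{1+3a}{64}+\frac1{96(1-a)}.$$

For $b\ge0$, we have $(1-\omega')^2=\omega''/12$ and $\omega'(b)^2\le3b$. Moreover, $\varphi(1)=\int_0^1(1-a)\varphi''(a)\,da=\frac5{192}$.

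On the polytope $\{b\ge0,\ \sum_jb_j\le a\le1\}$, put

$$W(a,b)=\tfrac12\|b\|_2^2+\tfrac{1-a}8\sum_j\omega(b_j)+\varphi(a),\qquad\chi=\tfrac{40}{39}\big(\tfrac7{16}a^2+\tfrac{56}{55}W\big).$$

Put $\chi=\infty$ elsewhere. Then $\chi$ is continuous and nonnegative on its domain, and $\chi(0)=0$. At a target,

$$\chi=\tfrac{40}{39}\big(\tfrac7{16}+\tfrac{56}{55}\cdot\tfrac{101}{192}\big)=\tfrac{2569}{2574}<1.$$

Fix an interior point, a direction $(\dot a,\dot b)$ and an index $i$. The second derivative of $W$ in this direction, minus $(\dot b_i-\dot a/8)^2$, is at least

$$\tfrac{1-a}8\omega''(b_i)\dot b_i^2+\tfrac14(1-\omega'(b_i))\dot a\dot b_i+\sum_{j\ne i}\big(\dot b_j^2-\tfrac14\omega'(b_j)\dot a\dot b_j\big)+\big(\varphi''(a)-\tfrac1{64}\big)\dot a^2.$$

Minimizing over $\dot b$ and using $\sum_jb_j\le a$ bounds this from below by

$$\Big(\varphi''(a)-\frac1{64}-\frac1{96(1-a)}-\frac{3a}{64}\Big)\dot a^2=0.$$

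By (4), the second derivative of $\chi$ is therefore at least $|(\dot a,\dot b)|^2$. Uniform convexity extends to the boundary by continuity. ∎

### B.2. Proof of Theorem 3.2

Let $\eta$ be small, $J=\lceil2/\eta\rceil$ and $\Phi=\frac1p\|\cdot\|_p^p$. Let $\xi_c$ be the scale of the stage of the copy $c$. The function

$$X(x)=\sum_c\xi_c^p\chi(x_c/\xi_c)$$

is closed, coercive and 1-uniformly convex for $|\cdot|_p$.

Let $u_{\mathbf i}^b$ be the part of $u_{\mathbf i}$ in block $b$, and let $V_{\mathbf i}=\operatorname{span}_b\{u_{\mathbf i}^b\}$. The mass $m_b=\|u_{\mathbf i}^b\|_p^p$ does not depend on $\mathbf i$. Define

$$X_{\mathbf i}(x)=\min_{v\in V_{\mathbf i}}X(x-v)+\tfrac{1+\eta}p\langle u_{\mathbf i}^{p-1},x\rangle,\qquad h^0=2^{p-1}\eta\,\Phi+\max\big\{X,\ \max_{\mathbf i}X_{\mathbf i}\big\}.$$

Then $h^0$ is closed and $h^0\ge h^0(0)=0$.

**Uniform convexity.** By partial minimization, $X_{\mathbf i}$ is 1-uniformly convex for the seminorm $\operatorname{dist}(v)=\min_{\bar v\in V_{\mathbf i}}|v-\bar v|_p$.

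A minimizing $\bar v$ satisfies $|\bar v|_p\le2|v|_p$. Slow variation gives $\max_c|\bar v_c|^p\le\frac2\ell|\bar v|_p^p$. Therefore

$$|v|_r\le\operatorname{dist}(v)+|\bar v|_r\le\operatorname{dist}(v)+2(2/\ell)^{1/p-1/r}|v|_p.$$

Since $|v|_r\le|v|_p\le2\|v\|_p$, it follows that

$$|v|_r^p\le\operatorname{dist}(v)^p+2^{p+1}p\,(2/\ell)^{1/p-1/r}\|v\|_p^p.$$

Choose $\ell$ so that the last coefficient is at most $\eta$. The term $2^{p-1}\eta\Phi$ is $2\eta$-uniformly convex for $\|\cdot\|_p$. Its sum with $X$, or with any $X_{\mathbf i}$, is thus 1-uniformly convex for the norm (5). So is $h^0$.

**Subgradients.** We have $X(u_{\mathbf i})\le\frac1p\sum_bm_b$ and $X_{\mathbf i}(u_{\mathbf i})=\frac{1+\eta}p\sum_bm_b$.

Suppose that $\mathbf j$ first differs from $\mathbf i$ in block $b$. Then $\sum_{b'<b}u_{\mathbf i}^{b'}\in V_{\mathbf j}$, and the two branches have disjoint supports after block $b$. Hence

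$$X_{\mathbf j}(u_{\mathbf i})\le\tfrac1p\sum_{b'\ge b}m_{b'}+\tfrac{1+\eta}p\sum_{b'\le b}m_{b'}=X_{\mathbf i}(u_{\mathbf i})+\tfrac1p\Big(m_b-\eta\sum_{b'>b}m_{b'}\Big).$$

At least $J$ blocks follow $b$, and the first $J$ of them each have mass at least $m_b/2$. The last bracket is therefore nonpositive, so $X_{\mathbf i}$ attains the maximum at $u_{\mathbf i}$. Its first term is nonnegative and vanishes there. Consequently,

$$\gamma_0u_{\mathbf i}^{p-1}\in\partial h^0(u_{\mathbf i}),\qquad\gamma_0=\tfrac{1+\eta}p+2^{p-1}\eta.$$

**Smoothing.** Let

$$h^1(x)=\min\big\{(1-\eta)h^0(y)+\eta\gamma_0\Phi(z):(1-\eta)y+\eta z=x\big\}.$$

This function is finite, convex and differentiable, with $\nabla h^1(x)=\gamma_0\nabla\Phi(z)$ at the optimal pair. For $x=u_{\mathbf i}$, the pair $y=z=u_{\mathbf i}$ is optimal because $h^0$ and $\gamma_0\Phi$ share a subgradient there. Thus $\nabla h^1(u_{\mathbf i})=\gamma_0u_{\mathbf i}^{p-1}$.

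Comparison with the feasible choice $y=0$ gives $\|z\|_p\le\|x\|_p/\eta$. Hence $\|\nabla h^1(x)\|_{p'}\le\gamma_0\eta^{1-p}\|x\|_p^{p-1}$. For $p=2$, the function $h^1$ is a Moreau envelope and is $(\gamma_0/\eta)$-smooth for $\|\cdot\|_2$.

Finally, $\gamma_0\Phi$ is $c_p$-uniformly convex for the norm (5), where $c_p>0$ depends only on $p$. Taking convex combinations of optimal pairs and applying Hölder's inequality shows that $h^1$ is $\theta^{-1}$-uniformly convex, where

$$\theta=\big(1-\eta+\eta c_p^{-1/(p-1)}\big)^{p-1}.$$

Set $h=\theta h^1$ and $\gamma=\theta\gamma_0$. Since $\gamma\to1/p$ as $\eta\to0$, a sufficiently small $\eta$ proves the theorem. ∎

## C. The Hyperbolic Chain

Fix $\epsilon$ and $r$, and take the constants of Theorem 3.2. Let $n_0$ be the least multiple of $q\ell$ with $n_0\ge N+2$, so that $n=N+O(1)$. From now on, $o(1)$ refers to $N\to\infty$ and $\delta\to0$, uniformly in $k$, $M$ and $\delta N$.

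### C.1. Choice of Scales

Let $t_k=\epsilon N+(1+2\epsilon)k$. For large $N$, we have $t_{n+1}\le(1+4\epsilon)N$. Define

$$E(t)=\frac c{\dot A(t)},\qquad\xi(t)=\Big(\frac c{1+\mu A(t)}\Big)^{1/p},\qquad c=\frac{D\dot A(t_{n+1})}{A(t_{n+1})}.$$

Put $E_k=E(t_k)$, $\xi_k=\xi(t_{q\lceil k/q\rceil})$ and $w_k=\gamma\xi_k^{p-1}$. Then

$$E_{n+1}=D/A(t_{n+1})\ge D/A((1+4\epsilon)N).\tag{7}$$

**Lemma C.1.** *Suppose that $\beta_k=(1+o(1))E_k/\xi_k$. Put*

$$\alpha_k=\mu w_k/\beta_k,\qquad B_k=(1+\epsilon)s^{1/(p-1)}\beta_k^{p'}.$$

*Then $\alpha_k=o(1)$ and $\beta_{k+1}/\beta_k=1+o(1)$. For large $N$ and small $\delta$, the scales vary slowly, $D_h(u_{\mathbf i},0)\le D$, and*

$$E_{k+1}<(1-\alpha_k)E_k-B_k\qquad(1\le k\le n).\tag{8}$$

*Proof.* Slow variation and $\xi_k=(1+o(1))\xi(t_k)$ follow from (3). Logarithmic differentiation of (3) gives

$$\Lambda:=-\frac{\dot E}E=\frac{\dot A}{p'A}+\frac{\mu\dot A}{p(1+\mu A)}.$$

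Direct substitution then yields

$$\Lambda E=s^{1/(p-1)}(E/\xi)^{p'}+\tfrac\mu p\xi^p,\qquad\tfrac d{dt}(AE)=\tfrac1p\xi^p.\tag{9}$$

The function $\xi$ is nonincreasing and $AE$ vanishes at $0$. So convexity of $h$, (6) and (9) give

$$D_h(u_{\mathbf i},0)=h(u_{\mathbf i})\le\gamma\sum_k\xi_k^p\le\frac{\gamma}{1+2\epsilon}\int_0^{t_{n+1}}\xi^p\,dt=\frac{p\gamma D}{1+2\epsilon}\le D.$$

Explicitly, $\Lambda(t)=\delta\big((p-1)\coth_p(\delta t)+\tanh_p^{p-1}(\delta t)\big)$, or $(p-1)/t$ if $\mu=0$. Since $\coth_px\le1+1/x$, we have $\Lambda(t)\le p\delta+(p-1)/t=o(1)$ for $t\ge t_1$.

Since $\tanh_p'=\cosh_p^{-p}$, the function $\tanh_p$ is concave and increasing. Hence $t\Lambda(t)$ is nondecreasing. It follows that $E_{k+1}/E_k=1-o(1)$ and

$$E_k-E_{k+1}\ge(1+2\epsilon-o(1))\Lambda(t_k)E_k.$$

On the other hand, (9) gives $\alpha_kE_k+B_k\le(1+\epsilon+o(1))\Lambda(t_k)E_k$. The remaining claims follow. ∎

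### C.2. The Chain

For $x\in\mathbb R^n$ and a scalar $x_0$, define $P_0=0$ and

$$P_k(x)=\sum_{j\le k}\alpha_j(E_j-\beta_jx_j),\qquad F_k(x)=P_{k-1}(x)+E_k-\beta_kx_k,$$

$$G_k(x,x_0)=\max\{0,x_0,F_1(x),\dots,F_k(x)\},\qquad G=\max\{G_n,P_n\}.$$

The function $G_k$ depends only on $x_0,\dots,x_k$, and $\nabla P_n=-\mu w$. Put $\Pi=\prod_j(1-\alpha_j)$ and $\bar\beta=\sum_j\beta_j$. Let $\sigma>0$ be the least slack in (8), and let $e_0=\sigma/\bar\beta$. None of these numbers depends on $M$.

**Lemma C.2.** *Let $1\le k<n$. We have $G=G_k\ge P_n+E_{n+1}$ at $(x,x_0)$ in either of the following cases.*

*(a) For some $e\ge0$, we have $x_j\ge-e$ for all $j>k$, and $\Pi x_0\ge E_1+e\bar\beta$.*

*(b) For some $v,v'\ge0$ with $\beta_kv\le B_k+\min\{\beta_{k+1}v',B_{k+1}\}$, we have*

$$x_k\le v+e_0,\qquad x_{k+1}\ge v'-e_0,\qquad x_j\ge-e_0\quad(j>k+1).$$

*Proof.* Set $F_{n+1}=P_n+E_{n+1}$ and $\beta_{n+1}x_{n+1}=0$. It suffices to show that $F_j\le G_k$ for $k<j\le n+1$.

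(a) The identity $P_l=(1-\alpha_l)P_{l-1}+\alpha_lF_l$ gives $G_k-P_l\ge(1-\alpha_l)(G_k-P_{l-1})$ for $l\le k$. Hence $G_k-P_k\ge\Pi G_k\ge\Pi x_0$. By (8),

$$F_j\le P_k+\sum_{k<l<j}\alpha_lE_l+E_j+e\bar\beta\le P_k+E_1+e\bar\beta\le G_k.$$

(b) We have

$$F_k-F_j=(1-\alpha_k)(E_k-\beta_kx_k)-\sum_{k<l<j}\alpha_l(E_l-\beta_lx_l)-(E_j-\beta_jx_j).$$

At $x=0$, this is at least $\sigma+B_k+\dots+B_{j-1}$ by (8). The terms involving $e_0$ cost at most $\sigma$. So the difference is at least $B_k-\beta_kv+\beta_{k+1}v'\ge0$ if $j=k+1$. If $j>k+1$, it is at least $B_k+B_{k+1}-\beta_kv\ge0$. ∎

### C.3. Hiding the Branch

Draw $i_1,\dots,i_{n_0}$ independently and uniformly from $[M]$, independently of the method's random seed. The coordinates $\nu_1,\dots,\nu_k$ are determined by $i_1,\dots,i_k$.

**Lemma C.3.** *Let $0\le k<n_0$ and $\tau>0$. If $z\in\mathbb R^d$ is determined by the seed and $i_1,\dots,i_k$, then with probability at least $1-n\tau^{-p}/M$,*

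$$|z_{\nu_j}|\le\tau\|z\|_p\qquad\text{for all }j>k.$$

*Proof.* At most $\tau^{-p}$ coordinates of $z$ violate the bound. The coordinate $\nu_j$ determines the label $i_{\min\{j,n_0\}}$. So, conditionally on the seed and $i_1,\dots,i_k$, it takes each value with probability at most $1/M$. A union bound finishes the proof. ∎

## D. Proof of Theorem 4.1

We prove the bound with $1+4\epsilon$ in place of $1+\epsilon$, which is equivalent.

**Normalization.** We may assume $D=1$ and $s=N^{-p}$, by two rescalings that preserve $\delta$. Multiplying $f$, $h$ and $\|\cdot\|^p$ by a common factor rescales $D$. Replacing $(f,\mu,s)$ by $(af,a\mu,s/a)$ rescales $s$.

Use the simple cell and $\beta_k=E_k/\xi_k$. Since $\delta N\le\bar t$, we have $\mu=O(1)$. By (3), $A=\Theta(1)$ and $\dot A=\Theta(1/N)$ on $[t_1,t_{n+1}]$. Consequently,

$$E_k=\Theta(1),\quad\xi_k=\Theta(N^{-1/p}),\quad\beta_k=\Theta(N^{1/p}),\quad\alpha_k=O(1/N).$$

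Hence $\|u_{\mathbf i}\|_p$, $\|w\|_{p'}$ and $1/\Pi$ are all $O(1)$. For large $N$, the implied constants depend only on $p,\epsilon,\bar t$. In particular, they do not depend on $r$, which is chosen below.

**The instance.** With $u=u_{\mathbf i}$, let

$$f(x)=\mu h(x)+G\big(x_{\mathbf i},\|x\|_p-\|u\|_p\big).$$

Define $f_k$ in the same way using $G_k$. We have $f(u)=\mu h(u)$ and $P_n(x_{\mathbf i})=\mu\langle\nabla h(u),u-x\rangle$. Convexity of $h$ gives

$$f(x)-f(u)\ge G\big(x_{\mathbf i},\|x\|_p-\|u\|_p\big)-P_n(x_{\mathbf i})\ge0.\tag{10}$$

Thus $u$ minimizes $f$, and $f$ is admissible by Lemma C.1. The function $\|\cdot\|^p$ is strictly convex and differentiable, so all oracle answers are unique.

**A simulated run.** Treat the output as query $N+1$, and answer query $k$ using $f_k$. The $k$th query $y$ then depends only on the seed and $i_1,\dots,i_{k-1}$. Its proximal point $x$ depends additionally on $i_k$.

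For any $\tau>0$ independent of $M$, Lemma C.3 lets us choose $M$ so that, with probability at least $1-\epsilon$, all $N+1$ steps satisfy

$$|y_{\nu_k}|\le\tau\|y\|_p,\qquad|x_{\nu_j}|\le\tau\|x\|_p\quad(j>k).$$

We show that on this event, for small $\tau$, Lemma C.2 applies at every step. Put $R_0=2(\|u\|_p+E_1/\Pi)=O(1)$.

*Case $\|x\|_p\ge R_0$.* Here $\Pi(\|x\|_p-\|u\|_p)\ge E_1+\frac\Pi2\|x\|_p$. So case (a) applies if $\tau\le\Pi/(2\bar\beta)$.

*Case $\|x\|_p<R_0$.* Let $v=x-y$, and let $\zeta\in\partial f_k(x)$ be the certificate. It is the sum of $\mu\nabla h(x)$ and a convex combination of $0$, a subgradient of $\|\cdot\|_p$, and the vectors

$$-\beta_j\mathbf e_{\nu_j}-\mu\sum_{l<j}w_l\mathbf e_{\nu_l},\qquad j\le k.$$

By (6) and the estimates above,

$$|\zeta_{\nu_k}|\le\beta_k+O(1)=(1+o(1))\beta_k,\qquad\|\zeta\|_{p'}=O(\beta_k).$$

Optimality means that $-s\zeta$ is the gradient of $\frac1p\|\cdot\|^p$ at $v$. Pairing with $v$ gives $\|v\|^p\le s\|\zeta\|_{p'}\eta^{-1/p}\|v\|$. Thus $\|v\|^{p-1}\le C_1s\beta_k$, with $C_1\ge1$ independent of $r$.

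The $\nu_k$th component of the optimality condition gives $|v_{\nu_k}|^{r-1}\le s|\zeta_{\nu_k}|\,\|v\|_r^{r-p}$. Therefore

$$|v_{\nu_k}|\le(1+o(1))\,C_1^{\frac{r-p}{(p-1)(r-1)}}(s\beta_k)^{1/(p-1)}.$$

Fix $r>p$ so that the power of $C_1$ is at most $1+\epsilon/2$. For large $N$, this gives $|v_{\nu_k}|\le B_k/\beta_k$.

Both $\|x\|_p$ and $\|y\|_p$ are bounded independently of $M$. We can therefore choose $\tau$ with $\tau\|x\|_p\le e_0$ and $\tau\|y\|_p\le e_0$. Case (b) then applies with the parameters $B_k/\beta_k$ and $0$.

**Conclusion.** In both cases, $f(x)=f_k(x)$. Since $f\ge f_k$ everywhere, the simulated answer is the true answer for $f$. By induction, the simulated run is the true run.

Let $x$ be the proximal point of the output $\hat x$. Then (10) and Lemma C.2 give

$$f(\hat x)-f(u)\ge f(x)-f(u)\ge E_{n+1}.$$

By averaging, some fixed branch achieves this with probability at least $1-\epsilon$ over the seed. Now apply (7). ∎

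## E. Proof of Theorem 5.1

Use the paired cell, with

$$\epsilon=10^{-4},\qquad s=\frac{39(1+2\epsilon)}{40L},\qquad T=\Big\lceil\frac{16}{\eta\epsilon}\Big\rceil.$$

Fix $r>2$ with $T^{1-2/r}\le1+\epsilon$. Here $\delta=\sqrt{\mu s/2}$, so $(1+4\epsilon)\delta\le0.7\sqrt{\mu/L}$. By (7), it suffices to prove an error of at least $E_{n+1}$. The same comparison holds in the limit $\mu=0$.

### E.1. The Instance

Let $\mathbf K$ be the $n\times n$ block-diagonal matrix with one copy of $K$ for each stage. Put

$$\bar v=s\mu\big(\mathbf K+\tfrac2\eta I\big)w,\qquad\beta_k=\frac{E_k}{\xi_k+\bar v_k}.$$

Since $s\mu=2\delta^2$ and $w$ is constant on stages, $\bar v_k=o(\xi_k)$. So Lemma C.1 applies, and we may assume $\alpha_k\le1/T$.

Let $\psi_k$ be the even function with $\psi_k(0)=0$ and $\psi_k'(z)=\frac2\eta\min\{z,2\beta_k/T\}$ for $z\ge0$. Define

$$\Psi(z)=\tfrac s2\langle z,\mathbf Kz\rangle+s\sum_k\psi_k(z_k).$$

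Then $\psi_k'\le\epsilon\beta_k/4$ and $\nabla\Psi(\mu w)=\bar v$.

For $u=u_{\mathbf i}$ and a small $\Gamma>0$, set

$$\tilde g(x,x_0)=\min_{v,v_0}\big\{G(x+v,x_0-v_0)+\Psi^*(v)+\tfrac12v_0^2\big\},\tag{11}$$

$$R(y)=\Gamma\Big(\sqrt{1+\|y\|_2^2}-\sqrt{1+\|u\|_2^2}\Big),\qquad f(y)=\mu h(y)+\tilde g(y_{\mathbf i},R(y)).$$

The function $\tilde g$ is convex and nondecreasing in $x_0$, and $R$ is convex. So $f-\mu h$ is convex. Define $f_k$ in the same way using $G_k$. It depends only on $i_1,\dots,i_k$.

Write $\xi=(\xi_1,\dots,\xi_n)$. Since $G(\xi+\bar v,0)=0$, we have $f(u)\le\mu h(u)+\Psi^*(\bar v)$. For any $y$, let $(v,v_0)$ be optimal in (11) at $(y_{\mathbf i},R(y))$. Then

$$
\begin{aligned}
P_n(y_{\mathbf i}+v)&=\mu\langle w,\xi+\bar v-y_{\mathbf i}-v\rangle,\\
\Psi^*(v)&\ge\Psi^*(\bar v)+\mu\langle w,v-\bar v\rangle,\\
\mu h(y)&\ge\mu h(u)+\mu\langle w,y_{\mathbf i}-\xi\rangle.
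\end{aligned}
$$

Adding these relations gives

$$f(y)-f(u)\ge G(y_{\mathbf i}+v,R(y)-v_0)-P_n(y_{\mathbf i}+v)\ge0.\tag{12}$$

Thus $u$ minimizes $f$, and $f$ is admissible.

### E.2. Smoothness

The conjugate of $\tilde g$ is $G^*+\Psi+\frac12z_0^2$. Its domain is the convex hull of the gradients of the affine pieces of $G$. Every point $(-z,z_0)$ in this hull satisfies

$$0\le z_0\le1,\qquad0\le z_k\le(\theta_k+1/T)\beta_k$$

for some $\theta_k\ge0$ with $\sum_k\theta_k\le1$. Hence at most $T$ indices have $z_k\ge2\beta_k/T$. Let $S$ be the set of stages containing these indices.

Write $z^j$ for the part of $z$ in stage $j$. Along any segment in the hull with direction $(-\dot z,\dot z_0)$, the second derivative of $\Psi+\frac12z_0^2$ is almost everywhere at least

$$s\sum_{j\in S}\langle\dot z^j,K\dot z^j\rangle+\frac{2s}\eta\sum_{j\notin S}\|\dot z^j\|_2^2+\dot z_0^2.$$

By Cauchy–Schwarz, this is at least $\mathcal N_*(-\dot z,\dot z_0)^2$, where $\mathcal N_*$ is dual to the norm

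$$\mathcal N(x,x_0)^2=\frac1s\Big(\max_{|S|\le T}\sum_{j\in S}\langle x^j,K^{-1}x^j\rangle+\frac\eta2\|x\|_2^2\Big)+x_0^2.$$

A closed convex function is 1-smooth for a norm if its conjugate is 1-strongly convex for the dual norm. So $\tilde g$ is 1-smooth for $\mathcal N$.

By (4), (5) and Hölder's inequality, every $y'\in\mathbb R^d$ satisfies

$$\mathcal N(y'_{\mathbf i},0)^2\le\frac{39}{40s}T^{1-2/r}\|y'\|^2\le\frac{1+\epsilon}{1+2\epsilon}L\|y'\|^2.$$

The function $R$ is $\Gamma$-Lipschitz and $\Gamma$-smooth for $\|\cdot\|_2$, and $0\le\partial_0\tilde g\le1$. Using $\|y'\|_2^2\le\|y'\|^2/\eta$ and Theorem 3.2, we obtain

$$D_f(y+y',y)\le\frac12\Big(\frac{1+\epsilon}{1+2\epsilon}L+\frac{\Gamma+\Gamma^2+\mu H}\eta\Big)\|y'\|^2.$$

Therefore $f$ is $L$-smooth if $\kappa_0$ is large and $\Gamma$ is small, independently of $M$.

### E.3. The Oracle Answers

Treat the output as query $N+1$, and answer query $k$ using $f_k$. Fix $\tau>0$ independently of $M$. By Lemma C.3, for large $M$ and with probability at least $0.99$, the $k$th query $y$ satisfies

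$$|y_{\nu_j}|\le\tau\|y\|_2\qquad(j\ge k)$$

for every $k\le N+1$.

Let $(v,v_0)$ be optimal in the version of (11) with $G_k$. Then $v=\nabla\Psi(z)$ and $v_0=z_0\le1$ for a subgradient $(-z,z_0)$ of $G_k$. Here $z\ge0$, and so $v\ge0$. Moreover, $z_j=0$ for $j>k$, and

$$z_k=\theta_k\beta_k,\qquad z_{k-1}\le(\theta_{k-1}+1/T)\beta_{k-1},\qquad\theta_{k-1}+\theta_k\le1.$$

We check that Lemma C.2 applies at $(y_{\mathbf i}+v,R(y)-v_0)$. Choose $R_0$, independently of $M$, so that

$$\Pi(R(y)-1)\ge E_1+\tfrac12\Pi\Gamma\|y\|_2\qquad\text{whenever }\|y\|_2\ge R_0.$$

Take $\tau=\min\{\Pi\Gamma/(2\bar\beta),e_0/R_0\}$. If $\|y\|_2\ge R_0$, case (a) applies.

Otherwise, $|y_{\nu_j}|\le e_0$ for all $j\ge k$. We verify case (b) with the parameters $v_k$ and $v_{k+1}$. Recall that $B_k=(1+\epsilon)s\beta_k^2$ and $\beta_{k+1}/\beta_k=1+o(1)$.

*If $k$ is even,* then $v_{k+1}=0$ and

$$\beta_kv_k=s\beta_k\big(z_k+\tfrac17z_{k-1}+\psi_k'(z_k)\big)\le\big(1+\tfrac1T+\tfrac\epsilon4\big)s\beta_k^2\le B_k.$$

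*If $k$ is odd,* then $v_k=s(\frac87z_k+\psi_k'(z_k))$ and $v_{k+1}=sz_k/7$. Hence

$$\beta_kv_k-\beta_{k+1}v_{k+1}\le\big(1+\tfrac\epsilon4+o(1)\big)s\beta_k^2\le B_k,$$

$$\beta_kv_k\le\big(\tfrac87+\tfrac\epsilon4\big)s\beta_k^2\le B_k+B_{k+1}.$$

In all cases, $G=G_k$ at the optimal point. Since $G\ge G_k$ everywhere, $(v,v_0)$ is also optimal in (11), and $f(y)=f_k(y)$. The functions $f\ge f_k$ are differentiable, so their gradients at $y$ agree as well. By induction, the simulated run is the true run.

For $k=N+1$, Lemma C.2 and (12) give $f(\hat x)-f(u)\ge E_{n+1}$. By averaging, some fixed branch achieves this with probability at least $0.99$ over the seed. ∎
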